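# A parallel Newton-type method for nonlinear model predictive control with mesh- and horizon-independent quadratic convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parallel method of Deng and Ohtsuka for nonlinear model predictive control factorizes all stages simultaneously by using Riccati matrices from the previous iteration. We ask whether a method of this cost can behave like Newton's method when the prediction grid is refined. We consider smooth, uniformly stable problems on sufficiently fine grids, in which the inputs and constraint multipliers can be eliminated stagewise. For the original method on a fixed horizon, with bounded Riccati matrices and no terminal cost, real-time tracking is governed by a Courant-type condition. It succeeds if the number of stages times the change of the problem per sample is small. If this product is large, the error can be exponential in the number of stages. We then present a method whose iterations consist of a bounded number of stagewise matrix operations and three prefix sums. In exact arithmetic it converges locally and R-quadratically, with constants independent of both the step size and the horizon length, and it needs no Courant condition.

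*Keywords:* Nonlinear model predictive control; Newton-type; Parallel algorithm; Mesh independence

## 1. Introduction

Nonlinear model predictive control (NMPC) requires the solution of a finite horizon optimal control problem at every sampling instant. Under the usual regularity conditions, Newton's method is well suited to this task. It converges quadratically, and refining the grid does not slow it down (Allgower, Böhmer, Potra, & Rheinboldt, 1986; Dontchev, Hager, & Veliov, 2000). A single iteration per sample tracks the moving solution (Diehl, Bock, & Schlöder, 2005), with an error of second order in the change per sample (Zavala & Anitescu, 2010). Its drawback is the Riccati recursion, a chain of $N$ dependent matrix operations for $N$ stages.

Two families of parallel methods shorten this chain. Tree-based Riccati solvers and associative scans compute the exact Newton step in $\mathcal O(\log N)$ dependent rounds of matrix operations (Iacob, Abdulsamad, & Särkkä, 2025; Nielsen & Axehill, 2015; Särkkä & García-Fernández, 2023). With $N$ threads and $n$ variables per stage, they take time $\mathcal O(n^3\log N)$. Overlapping decomposition methods solve subproblems on windows of the horizon. Their proved local rates are linear, with either fixed overlap (Na, Anitescu, & Kolar, 2024; Na, Shin, Anitescu, & Zavala, 2022) or adaptive overlap (Bhan, Mahoney, & Na, 2026).

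Deng and Ohtsuka (2019, 2022) remove the chain by letting each stage use its successor's Riccati matrix from the previous iteration. We call this the *lagged method*. One round of factorizations and two vector sweeps remain, which take time $\mathcal O(n^3+Nn_x^2)$ for $n_x$ states. Deng and Ohtsuka (2019) give a superlinear convergence theorem for fixed $N$, and they argue that a short enough sampling period preserves convergence in real time. Their experiment refines the grid while keeping the horizon and the sampling period fixed. This raises two questions. Can the grid be refined indefinitely in this way? If not, is the failure unavoidable with so few rounds of matrix operations?

In this paper both questions are answered in the negative. We work under the smoothness, elimination and stability assumptions of Section 2, with a sufficiently small step size. Let $\sigma$ bound the change of the problem per sample.

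- On a fixed horizon, with bounded Riccati matrices and no terminal cost, the lagged method has tracking error $\mathcal O(N\sigma^2)$ if $N\sigma$ is small. If $N\sigma$ exceeds a constant, its error can reach order $\sigma2^{N/40}$ on a scalar linear-quadratic problem (Theorem 1).
- A new method uses a bounded number of rounds per iteration, where a prefix sum of matrices counts as one operation. An iteration takes time $\mathcal O(n^3+n_x^2\log N)$. From a starting point within a fixed distance of the solution, the error after $k$ iterations is $\mathcal O(2^{-2^k})$. No constant depends on the step size or the horizon length (Theorem 2).
- For small $\sigma$, one iteration of the new method per sample gives tracking error $\mathcal O(\sigma^2)$, uniformly in $N$ (Theorem 3).

Thus the whole nonlinear problem is solved locally to accuracy $\epsilon$ in $\mathcal O(\log\log(1/\epsilon))$ rounds. We are not aware of an earlier method with this guarantee.

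The method stores transition matrices on blocks of stages and corrects them by prefix sums. The correction is a discrete form of the quadratically convergent iteration for fundamental matrices used by Bostan et al. (2007), which is related to that of Fer (1958). Improving an auxiliary operator together with the iterate is an idea of Ulm (1967). Windows come from overlapping decomposition, and block doubling with truncation appears in cyclic reduction (Heller, 1976). What is new is the coupling of these devices to the nonlinear iteration. Short blocks lose information about the rest of the horizon, while long blocks make the correction exponentially ill-conditioned. Doubling the blocks once per iteration keeps both effects within what quadratic convergence tolerates.

Section 2 states the problem and the assumptions. Section 3 analyzes the lagged method. Section 4 presents the proposed method and its convergence, Section 5 treats its real-time use, and Section 6 concludes.

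## 2. Problem formulation

### 2.1. Nonlinear model predictive control

For a horizon $T$ and step size $\eta=T/N$, consider the reverse-time discretization of Deng and Ohtsuka (2019):

$$
\begin{aligned}
\min\ &\sum_{i=1}^N\eta L(u_i,x_i,p_i)+\varphi(x_N)\\
\text{s.t. }\ &x_0=\bar x_0,\quad x_{i-1}-x_i+\eta f(u_i,x_i,p_i)=0,\quad C(u_i,x_i,p_i)=0 .
\end{aligned}\tag{1}
$$

Here $p_i$ is a given parameter. The function $f$ is the increment function of an explicit scheme run backward in time, and it may depend on $\eta$. Put $w=(\mu,u)$ and $H_i(\lambda,w,x)=L+\lambda^Tf+\mu^TC$, evaluated at $p_i$. With derivatives taken at $\mathcal V_i=(\lambda_i,w_i,x_i)\in\mathbb R^n$, the Euler–Lagrange equations are

$$
\begin{aligned}
r_i^\lambda&:=x_{i-1}-x_i+\eta\nabla_\lambda H_i=0,\\
r_i^w&:=\nabla_wH_i=0,\\
r_i^x&:=\lambda_{i+1}-\lambda_i+\eta\nabla_xH_i=0,
\end{aligned}\tag{2}
$$

for $i=1,\dots,N$, together with $x_0=\bar x_0$ and $\lambda_{N+1}=\nabla\varphi(x_N)$.

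### 2.2. Notations and assumptions

Let $z_i=(x_i,\lambda_{i+1})$ and $\mathcal V=(z_0,\dots,z_N,w_1,\dots,w_N)$. We use Euclidean norms for vectors, spectral norms for matrices, and the maximum over the entries for sequences. For two sequences of matrices, write
$$\operatorname{dist}(S,S')=\max_i\|S_i-S_i'\|/\eta .$$
Fix $M\ge1$. Unless stated otherwise, all constants, including those in $\mathcal O(\cdot)$, depend only on $M$.

**Assumption 1.** Equations (2) have a solution $\mathcal V^*$. On the ball $\|\mathcal V-\mathcal V^*\|\le1/M$, the Hessians $\nabla^2H_i$ and $\nabla^2\varphi$ have norms and Lipschitz constants at most $M$, and $\|(\nabla_{ww}H_i)^{-1}\|\le M$.

The last condition is a form of the strengthened Legendre–Clebsch condition with a constraint qualification. It excludes equality constraints on the state alone.

Let $G_i$ be the Schur complement of $\nabla_{ww}H_i$ in $\nabla^2H_i$. Eliminating $\Delta w_i$ from the Newton equations for (2) gives

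$$
\begin{aligned}
(I-\eta G_i^{\lambda x})\Delta x_i&=\Delta x_{i-1}+\eta G_i^{\lambda\lambda}\Delta\lambda_i+s_i^\lambda,\\
\Delta\lambda_{i+1}&=(I-\eta G_i^{x\lambda})\Delta\lambda_i-\eta G_i^{xx}\Delta x_i-s_i^x,
\end{aligned}\tag{3}
$$

where $s_i^\bullet=r_i^\bullet-\eta\nabla_{\bullet w}H_i(\nabla_{ww}H_i)^{-1}r_i^w$ for $\bullet\in\{\lambda,x\}$. For small $\eta$, the Newton equations therefore take the form

$$
\Delta z_i=S_i\Delta z_{i-1}+c_i,\qquad \Delta w_i=K_i\Delta z_{i-1}+d_i,\tag{4}
$$

$$
B_0\Delta z_0=\beta_0,\qquad B_N\Delta z_N=\beta_N .\tag{5}
$$

Here $B_0=[\,I\ \ 0\,]$, $B_N=[\,-\nabla^2\varphi(x_N)\ \ I\,]$, $\beta_0=\bar x_0-x_0$ and $\beta_N=\nabla\varphi(x_N)-\lambda_{N+1}$.

By (3), $c_i$ and $d_i$ are linear in the residual $r_i$, and $S_i/\eta$ is Lipschitz in $\nabla^2H_i$. Hence there are constants $\Gamma\ge M$ and $\eta_0\le1/(24\Gamma)$ such that, on the ball and for $\eta\le\eta_0$,

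$$
\begin{gathered}
\|S_i-I\|\le\Gamma\eta,\qquad\|K_i\|\le\Gamma,\qquad \operatorname{dist}(S(\mathcal V),S(\mathcal V'))\le\Gamma\|\mathcal V-\mathcal V'\|,\\
\|c_i\|\le\Gamma(\|r_i^\lambda\|+\|r_i^x\|+\eta\|r_i^w\|),\qquad\|d_i\|\le\Gamma(\|r_i^\lambda\|+\|r_i^w\|).
\end{gathered}\tag{6}
$$

We assume $\eta\le\eta_0$ throughout.

**Assumption 2.** At $\mathcal V^*$, for arbitrary data $g,\beta_0,\beta_N$, the recursion $\zeta_i=S_i\zeta_{i-1}+\eta g_i$ with boundary conditions (5) has a unique solution, and
$$\|\zeta\|\le M\max\{\|g\|,\|\beta_0\|,\|\beta_N\|\}.$$

This is the standard stability hypothesis for difference boundary value problems (Ascher, Mattheij, & Russell, 1995). Estimates of this type follow from second-order sufficiency and controllability conditions; see Dontchev et al. (2000) for fine grids and Na et al. (2022) for long horizons.

In real time, one iteration is applied to problem $k$ at sample $k=0,1,\dots$, taking $\mathcal V^k$ to $\mathcal V^{k+1}$. If $\mathcal V^{*,k}$ is the solution of problem $k$, the *tracking error* is $\|\mathcal V^{k+1}-\mathcal V^{*,k}\|$. The next assumption is used only in this setting.

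**Assumption 3.** All problems satisfy Assumptions 1 and 2 with the same $M$, $N$ and $\eta$. The solutions of consecutive problems differ by at most $\sigma$, and so do their Hessians $\nabla^2H_i$ on the intersection of the two balls.

When the data are Lipschitz in time, $\sigma$ is proportional to the sampling period. We take $\Gamma$ large enough that a change of $\sigma$ in the Hessians changes $S$ by at most $\Gamma\sigma$ in $\operatorname{dist}$.

Both methods below perturb the recursion in (4), so one lemma serves for both.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and put $\delta_0=1/(2M(\Gamma+1))$. Suppose $e=\|\mathcal V-\mathcal V^*\|\le\delta_0$, and let $\mathcal E$ be a linear map of sequences with norm at most $h\le\delta_0$. Consider*

$$
\zeta_i=S_i\zeta_{i-1}+\eta(\mathcal E\zeta)_i+c_i\tag{7}
$$

*with boundary conditions (5), both formed at $\mathcal V$.*

*(i) With arbitrary data $c=\eta g,\beta_0,\beta_N$, this problem has the property in Assumption 2 with constant $2M$.*

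*(ii) With the Newton data, its solution satisfies $\|\zeta\|=\mathcal O(e)$. If $\Delta z$ is any sequence and $\Delta w$ is obtained from it by (4), then*
$$\|\mathcal V+\Delta\mathcal V-\mathcal V^*\|=\mathcal O\big(e(e+h)+\|\Delta z-\zeta\|\big).$$

**Proof.** See Appendix A.

## 3. Lagged method

### 3.1. Motivation

Let $\varphi=0$ in this section, and let $J_i^k$ be the Jacobian of $r_i$ with respect to $\mathcal V_i$ at iteration $k$. The lagged method computes, for all $i$ in parallel,

$$
X_i^k=J_i^k-\operatorname{diag}(0,\Lambda_{i+1}^{k-1}),\qquad \Lambda_i^k=\text{leading }n_x\times n_x\text{ block of }(X_i^k)^{-1},\tag{8}
$$

with $\Lambda_{N+1}^k=0$ for all $k$. It then performs the backward and forward substitutions of block Gaussian elimination with pivots $X_i^k$. Using $\Lambda_{i+1}^k$ in place of $\Lambda_{i+1}^{k-1}$ gives the exact Riccati recursion and Newton's method.

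Backward induction on $i$ shows that the $X_i^k$ are the exact pivots of the Newton matrix after its diagonal blocks are changed to $J_i^k+\operatorname{diag}(0,\Lambda_{i+1}^k-\Lambda_{i+1}^{k-1})$. The lagged step is therefore the Newton step with $G_i^{xx}$ replaced by $G_i^{xx}+F_i^k$, where

$$
F_i^k=(\Lambda_{i+1}^k-\Lambda_{i+1}^{k-1})/\eta .\tag{9}
$$

By (3), this is (7) with $(\mathcal E\zeta)_i=-(0,F_i^k\xi_i)$, where $\xi_i$ is the state part of $\zeta_i$. The factor $1/\eta$ in (9) magnifies any drift of the Riccati matrices as the grid is refined.

### 3.2. Courant condition

**Theorem 1.** *Let $\varphi=0$ and let Assumption 3 hold. Suppose that the exact Riccati matrices $\Lambda_i^{*,k}$ at the solutions exist and have norm at most $M$. Start the lagged method from $\mathcal V^0=\mathcal V^{*,0}$ and $\Lambda^{-1}=\Lambda^{*,0}$.*

*(a) There are positive constants $N_0,\nu_1,C_0$, depending only on $M$ and $T$, such that if $N\ge N_0$ and $N\sigma\le\nu_1$, then every tracking error is at most $C_0N\sigma^2$.*

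*(b) There are positive absolute constants $M,\nu_2,c_0$ with the following property. Whenever $0<\sigma\le1$ and $N\sigma\ge\nu_2$, some sequence of scalar linear-quadratic problems with $T=1$ satisfies the hypotheses above and has a tracking error of at least $c_0\sigma2^{N/40}$.*

The proof of Theorem 1 is given in Appendix B.

**Remark 1.** On a fixed horizon, $N\sigma$ is proportional to the ratio of the sampling period to the step size. It is a Courant number for (8), in which matrix information moves one stage per sample. Theorem 1 does not contradict the fixed-$N$ statements of Deng and Ohtsuka (2019). It shows that the admissible $\sigma$ is of exact order $1/N$ in the worst case. Newton's method solves every problem in part (b) in one step.

## 4. Proposed method

### 4.1. Algorithm

Divide the stages into consecutive blocks of $b$ stages, the last of which may be shorter, and put $\tau=b\eta$. Each stage stores an invertible $2n_x\times2n_x$ matrix $Y_i$. In formulas for a block $\{s+1,\dots,t\}$, the symbol $Y_s$ means $I$. The stored matrices are the exact transition matrices of
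$$\hat S_i=Y_iY_{i-1}^{-1},$$
which will approximate $S_i$. Within a block, the recursion

$$
\zeta_i=\hat S_i\zeta_{i-1}+c_i\tag{10}
$$

is solved by a prefix sum:

$$
\zeta_i=Y_i(\zeta_s+v_i),\qquad v_i=\sum_{j=s+1}^iY_j^{-1}c_j .\tag{11}
$$

Another prefix sum improves the approximation. A *refresh* is the simultaneous update

$$
Y_i\leftarrow Y_i(I+Z_i),\qquad Z_i=\sum_{j=s+1}^i\big(Y_j^{-1}S_jY_{j-1}-I\big).\tag{12}
$$

It remains to supply $\zeta_s$ for each block. The *window* of a block consists of the block and up to $m$ blocks on each side. If its stages are $i_0+1,\dots,i_1$, the *window problem* is

$$
\min\ \|\hat\zeta_{i_0}\|^2+\|\hat\zeta_{i_1}\|^2\tag{13}
$$

over the solutions of (10) on $[i_0,i_1]$. The first condition in (5) is imposed if $i_0=0$, and the second if $i_1=N$. This choice needs no artificial boundary conditions, and hence no stability assumption on truncated problems.

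**Algorithm 1** ($k$-th iteration of the proposed method)

**Input:** $\mathcal V^k$, $b$ and $\{Y_i\}$. **Output:** $\mathcal V^{k+1}$ and updated $b$ and $\{Y_i\}$.

1. *Linearization.* For all stages in parallel, compute $S_i,K_i,c_i,d_i$ at $\mathcal V^k$.
2. *Refresh.* Apply (12) twice.
3. *Windows.* Compute the sums $v_i$. For all blocks in parallel, solve (13) and keep $\hat\zeta_s$, where $s$ is the index preceding the block.
4. *Update.* Set $\Delta z_i=Y_i(\hat\zeta_s+v_i)$ in each block, and take $\Delta z_0=\hat\zeta_0$ from the first block. Obtain $\Delta w$ from (4), and set $\mathcal V^{k+1}=\mathcal V^k+\Delta\mathcal V$.
5. *Merging.* Join the blocks in consecutive pairs and set $b\leftarrow2b$. In the second block of each pair, multiply every $Y_i$ on the right by the last matrix of the first block.

Step 5 leaves every $\hat S_i$ unchanged.

### 4.2. Parallelized implementation

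We assign one thread to each stage. In a *round*, every thread performs a bounded number of operations on matrices of order $\mathcal O(n)$, including evaluation of its stage functions and their derivatives. It then either reads data from one other thread or takes part in a prefix sum within its block. Prefix sums use additions only.

Steps 1, 2, 4 and 5 take a bounded number of rounds. In Step 3, formula (11) reduces each block to one affine map. One thread per block composes at most $2m+1$ such maps and solves a constrained least-squares problem in the $2n_x$ unknowns $\hat\zeta_{i_0}$. This takes $\mathcal O(m)$ rounds, and Theorem 2 chooses $m$ from $M$ alone.

An iteration therefore has a bounded number of rounds, with two matrix prefix sums and one vector prefix sum. Its time is $\mathcal O(n^3+n_x^2\log N)$ with tree summation, and its total work is $\mathcal O(Nn^3)$. Even with sequential summation the time is $\mathcal O(n^3+Nn_x^2)$, the same order as for the lagged method.

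### 4.3. Convergence

Lemma 2 shows that a refresh squares the error in $\hat S$, up to a factor that grows exponentially with $\tau$. Lemma 3 shows that the error caused by the windows decays exponentially with $m\tau$. Theorem 2 balances the two.

**Lemma 2.** *Let $S$ satisfy (6), and put $h=\operatorname{dist}(\hat S,S)$ and $\kappa(\tau)=2\tau\exp(6\Gamma\tau)$. If $h\le\Gamma$ and $\kappa(\tau)h\le1$, then a refresh produces invertible matrices, and the new sequence satisfies*
$$\operatorname{dist}(\hat S^+,S)\le\kappa(\tau)h^2\le h .$$

**Proof.** Since $\|\hat S_i-I\|\le2\Gamma\eta\le1/2$, we have

$$
\|\hat S_i\|\le\exp(2\Gamma\eta),\qquad\|\hat S_i^{-1}\|\le\exp(4\Gamma\eta).\tag{14}
$$

In a block, put $W_i=Y_iZ_iY_i^{-1}$ and $W_s=0$. Then

$$
W_i=\sum_{j=s+1}^i(\hat S_i\cdots\hat S_{j+1})(S_j-\hat S_j)(\hat S_i\cdots\hat S_j)^{-1},
$$

so $\|W_i\|\le\kappa(\tau)h/2\le1/2$. Thus $Y_i^+=(I+W_i)Y_i$ is invertible. Separating the last term of $Z_i$ gives

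$$
Y_i^+=Y_iZ_{i-1}+S_iY_{i-1}=(\hat S_iW_{i-1}+S_i)Y_{i-1}.
$$

Consequently $\hat S_i^+=(\hat S_iW_{i-1}+S_i)(I+W_{i-1})^{-1}$, and

$$
S_i-\hat S_i^+=(S_i-\hat S_i)\,W_{i-1}(I+W_{i-1})^{-1}.
$$

The right-hand side has norm at most $\eta\kappa(\tau)h^2$. □

**Lemma 3.** *Let Assumptions 1 and 2 hold. There are constants $C_1\ge1$ and $\alpha>0$ with the following property. If $e=\|\mathcal V^k-\mathcal V^*\|\le\delta_0$ and $h=\operatorname{dist}(\hat S,S(\mathcal V^k))\le\delta_0$ after Step 2, then Steps 3 and 4 are well defined, and*

$$
\|\mathcal V^{k+1}-\mathcal V^*\|\le C_1e\,\big(e+h+\exp(-\alpha m\tau)\big).
$$

**Proof.** See Appendix C.

**Theorem 2.** *There are positive constants $\delta,\bar\tau$ and integers $m,m_0$, depending only on $M$, such that the following holds for every $N$ and every $\eta\le\eta_0$. Let Assumptions 1 and 2 hold, and let $\|\mathcal V^0-\mathcal V^*\|\le\delta/8$. Initialize with $b=\lceil\bar\tau/\eta\rceil$ and $Y_i=I$, followed by $m_0$ refreshes with $S(\mathcal V^0)$. Then Algorithm 1 is well defined, and*

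$$
\|\mathcal V^k-\mathcal V^*\|\le\delta\,2^{-2^k},\qquad k=0,1,\dots .
$$

*In particular, any accuracy $\epsilon\in(0,1/4)$ is reached in $\mathcal O(\log\log(1/\epsilon))$ rounds, including the initialization.*

**Proof.** Set $\bar\tau=1/(24\Gamma)$ and $\gamma=18\Gamma+6$. At iteration $k$ we have $\tau=\tau_k=2^k\tau_0$, and $\bar\tau\le\tau_0\le2\bar\tau$ because $\eta\le\bar\tau$. Define $\theta_k=\exp(-\gamma\tau_k)$. Since $3/4\le\gamma\tau_0\le2$ and $2\tau\le\exp(2\tau)$,

$$
\tfrac18\le\theta_0\le\tfrac12,\qquad\theta_{k+1}=\theta_k^2,\qquad\kappa(\tau_k)\le\theta_k^{-1/3}.\tag{15}
$$

Choose $\delta$, $m$ and $m_0$ so that

$$
\delta\le\min\Big\{\delta_0,\frac1{4C_1},\frac1{3\Gamma}\Big\},\qquad81\Gamma^4\delta^3\le1,\qquad\alpha m\ge\gamma+\frac{\ln(2C_1)}{\bar\tau},\qquad2^{-m_0}\le\delta .
$$

The choice of $m$ gives

$$
\exp(-\alpha m\tau_k)\le\theta_k/(2C_1).\tag{16}
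$$

Let $e_k=\|\mathcal V^k-\mathcal V^*\|$, and let $h_k=\operatorname{dist}(\hat S,S(\mathcal V^k))$ before Step 2. We prove by induction that

$$
e_k\le\delta\theta_k,\qquad h_k\le3\Gamma\delta\,\theta_k^{1/2}.\tag{17}
$$

For $k=0$, the first inequality follows from (15). Before the initial refreshes, $\hat S_i=I$, so the distance to $S(\mathcal V^0)$ is at most $\Gamma$. Since $\kappa(\tau_0)\Gamma\le\frac16\exp(\frac12)<\frac12$, each initial refresh at least halves this distance by Lemma 2. Hence $h_0\le\Gamma\delta\le3\Gamma\delta\theta_0^{1/2}$.

Suppose that (17) holds at $k$. Then $h_k\le\Gamma$ and $\kappa(\tau_k)h_k\le3\Gamma\delta\theta_k^{1/6}\le1$. Lemma 2 applies twice, and the distance after Step 2 satisfies

$$
\hat h_k\le\kappa(\tau_k)^3h_k^4\le81\Gamma^4\delta^4\theta_k\le\delta\theta_k .\tag{18}
$$

Lemma 3 and (16) now give

$$
e_{k+1}\le C_1\delta\theta_k\Big(2\delta\theta_k+\frac{\theta_k}{2C_1}\Big)\le\delta\theta_k^2=\delta\theta_{k+1}.
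$$

Merging does not change $\hat S$. Thus, by (6),

$$
h_{k+1}\le\hat h_k+\Gamma(e_k+e_{k+1})\le3\Gamma\delta\theta_k=3\Gamma\delta\theta_{k+1}^{1/2}.
$$

This proves (17), and $\theta_k\le2^{-2^k}$ by (15). The count of rounds follows from Section 4.2. □

**Remark 2.** Recomputing the transition matrices by a product scan would take about $\log_2b$ rounds per iteration, and $b$ grows both with $k$ and as $\eta\to0$. Two refreshes replace that scan. If a single dense matrix operation may itself be divided among threads, the arithmetic time of tree-based Riccati solvers can also be reduced by the scheduling principle of Brent (1974). Their $\log N$ dependent rounds remain.

## 5. Real-time iteration

In real time the error stays near the level set by $\sigma$, so the blocks need not keep growing. Let $\theta_j$ be as in the proof of Theorem 2.

**Theorem 3.** *There is $\sigma_0>0$, depending only on $M$, such that the following holds for every $N$ and every $\eta\le\eta_0$. Let Assumption 3 hold with $0<\sigma\le\sigma_0$, and let $j$ be the least index with $\theta_j\le\sigma$. Start within $\delta/8$ of $\mathcal V^{*,0}$, initialize as in Theorem 2, and perform $j$ iterations on problem $0$. From then on, perform one iteration per sample, omitting Step 5. Then every tracking error is at most $8C_1\sigma^2$.*

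**Proof.** Take $\sigma_0<\min\{1/8,\delta_0/2\}$. Then $j\ge1$ and $\sigma^2<\theta_j\le\sigma$. By (15) and (16),
$$\kappa(\tau_j)\le\sigma^{-2/3},\qquad\exp(-\alpha m\tau_j)\le\sigma .$$

We claim that at every sample $k$,
$$\|\mathcal V^k-\mathcal V^{*,k}\|\le2\sigma,\qquad\operatorname{dist}(\hat S,S)\le\sigma\ \text{ after Step 2}.$$
At sample $0$, this follows from (17) and (18).

If the claim holds at sample $k$, Lemma 3 bounds the tracking error by $8C_1\sigma^2$. This is at most $\sigma$ for small $\sigma_0$. Hence $\|\mathcal V^{k+1}-\mathcal V^{*,k+1}\|\le2\sigma$ and $\|\mathcal V^{k+1}-\mathcal V^k\|\le3\sigma$.

Before the next refresh, the distance from $\hat S$ to the new $S$ is at most $\sigma+\Gamma(3\sigma+\sigma)\le5\Gamma\sigma$. For small $\sigma_0$, Lemma 2 applies twice and reduces it to at most $\sigma^{-2}(5\Gamma\sigma)^4\le\sigma$. This completes the induction. □

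The problems in Theorem 1(b) satisfy Assumption 3 with an absolute constant $M$. Fix a small $\sigma$ and let $N\to\infty$ in that family. The largest tracking error of the lagged method grows exponentially in $N$, while that of the proposed method stays below $8C_1\sigma^2$.

## 6. Conclusion

Under the stated assumptions, lagging the Riccati matrices imposes a Courant condition on real-time iteration, and this condition is sharp in order. It is not forced by the use of few rounds of matrix operations. Refreshing transition matrices by prefix sums, on blocks that double at each iteration, gives R-quadratic convergence and second-order tracking, uniformly in the mesh and the horizon length.

The results are local and assume exact arithmetic, and the parameters of the method are chosen from the bound $M$. The tracking results concern the optimization error, not closed-loop stability. No timing experiments are reported. Products over long windows are ill-conditioned, so an implementation will need a stable solver for (13) and a rounding error analysis.

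## Appendix A. Proof of Lemma 1

(i) Write (7) and (5) with their coefficients at $\mathcal V^*$, and move the differences to the right-hand side. The differences have norm at most $\Gamma e+h\le1/(2M)$. Assumption 2 gives

$$
\|\zeta\|\le M\max\{\|g\|,\|\beta_0\|,\|\beta_N\|\}+\tfrac12\|\zeta\| .
$$

This proves the bound. It also proves injectivity, and hence unique solvability, because the system is square.

(ii) Let $\tilde z=z-z^*$ and $\tilde w=w-w^*$. By Taylor's theorem, the residual at $\mathcal V$ equals the Jacobian at $\mathcal V$ applied to $\mathcal V-\mathcal V^*$, plus a remainder. The remainder is $\mathcal O(\eta e^2)$ in $r^\lambda$ and $r^x$, and $\mathcal O(e^2)$ in $r^w$ and the terminal condition.

Without the remainder, $(-\tilde z,-\tilde w)$ would solve (4) and (5). Linearity in the residual and (6) therefore give

$$
\begin{aligned}
c_i&=S_i\tilde z_{i-1}-\tilde z_i+\mathcal O(\eta e^2),&d_i&=K_i\tilde z_{i-1}-\tilde w_i+\mathcal O(e^2),\\
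\beta_0&=-B_0\tilde z_0,&\beta_N&=-B_N\tilde z_N+\mathcal O(e^2).
\end{aligned}
$$

Thus $y=\zeta+\tilde z$ satisfies

$$
y_i=S_iy_{i-1}+\eta(\mathcal Ey)_i-\eta(\mathcal E\tilde z)_i+\mathcal O(\eta e^2),
$$

with boundary data $\mathcal O(e^2)$. Part (i) gives $\|y\|=\mathcal O(e(e+h))$, and hence $\|\zeta\|=\mathcal O(e)$. Finally,

$$
\tilde z+\Delta z=y+(\Delta z-\zeta),\qquad\tilde w_i+\Delta w_i=K_i(\tilde z_{i-1}+\Delta z_{i-1})+\mathcal O(e^2),
$$

which proves the remaining estimate. □

## Appendix B. Proof of Theorem 1

*Part (a).* Constants here may also depend on $T$. Eliminating $w$ in (8) gives $\Lambda_i^k=\Psi(G_i^k,\Lambda_{i+1}^{k-1})$, where $\Psi(G,\Lambda)$ is the leading block of $(A+\eta G)^{-1}$ and

$$
A=\begin{bmatrix}0&-I\\-I&-\Lambda\end{bmatrix},\qquad A^{-1}=\begin{bmatrix}\Lambda&-I\\-I&0\end{bmatrix}.
$$

Hence $\Psi(G,\Lambda)-\Lambda$ is $-\eta$ times the leading block of $A^{-1}G(A+\eta G)^{-1}$. For $N\ge N_0$, Schur complements $G,G'$ as in Section 2.2, and $\|\Lambda\|,\|\Lambda'\|\le M+1$, the inverse exists and

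$$
\|\Psi(G,\Lambda)-\Psi(G',\Lambda')\|\le(1+\mathcal O(\eta))\|\Lambda-\Lambda'\|+\mathcal O(\eta)\|G-G'\|.\tag{B.1}
$$

Extend all sequences to negative sample indices by the exact values for problem $0$. This is consistent with (8). Suppose inductively that $\|\mathcal V^j-\mathcal V^{*,j}\|\le2\sigma$ for all $j\le k$. Then $G_i^j$ differs by $\mathcal O(\sigma)$ both from $G_i^{j-1}$ and from its value at $\mathcal V^{*,j}$. Define

$$
a_i=\sup_{j\le k}\|\Lambda_i^j-\Lambda_i^{j-1}\|,\qquad a_i'=\sup_{j\le k}\|\Lambda_i^j-\Lambda_i^{*,j}\|,
$$

so that $a_{N+1}=a_{N+1}'=0$. Whenever $a'_{i+1}\le1$, inequality (B.1) yields

$$
\begin{aligned}
a_i&\le(1+\mathcal O(\eta))\,a_{i+1}+\mathcal O(\eta\sigma),\\
a_i'&\le(1+\mathcal O(\eta))(a_{i+1}'+a_{i+1})+\mathcal O(\eta\sigma).
\end{aligned}
$$

Since $N\eta=T$, backward induction on $i$ gives $a_i=\mathcal O(\sigma)$ and $a_i'=\mathcal O(N\sigma)$. For small $\nu_1$, the latter bound maintains $a_i'\le1$.

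By (9), $\|F_i^k\|=\mathcal O(N\sigma)$, which is at most $\delta_0$ for small $\nu_1$. Lemma 1 with $\Delta z=\zeta$ bounds the tracking error by $C_0N\sigma^2$. If also $C_0\nu_1\le1$, then $\|\mathcal V^{k+1}-\mathcal V^{*,k+1}\|\le2\sigma$, which closes the induction.

*Part (b).* Take $T=1$, $f=u$ and $L=(u^2+q_kx^2)/2$, with no constraint $C$. For an integer $k_0\ge1$, let

$$
q_k=40\min\{k/k_0,1\},\qquad
\bar x_0=\begin{cases}0,&k<k_0,\\1/k_0,&k\ge k_0.\end{cases}
$$

The system rests while the weight is raised, and the initial state then changes slightly. Write $P=-\Lambda$ and $\rho(s)=s/(1+\eta s)$. Then (8) becomes

$$
P_i^k=\rho(P_{i+1}^{k-1}+\eta q_k),\qquad P_{N+1}^k=0,\qquad P_i^{-1}=P_i^0=0.\tag{B.2}
$$

We first check the hypotheses. Assumption 1 is immediate. For a weight $q\in[0,40]$, the exact recursion $P_i^*=\rho(P_{i+1}^*+\eta q)$ gives $0\le P_i^*\le40(N+1-i)\eta$. In the problem of Assumption 2, substitute $\Delta\lambda_{i+1}=P_{i+1}^*\Delta x_i+y_i$. It splits into a backward recursion for $y_i$ and a forward recursion for $\Delta x_i$. Both have multipliers

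$$
\big(1+\eta(P_{i+1}^*+\eta q)\big)^{-1}\in[\exp(-40\eta),1],\tag{B.3}
$$

and both have forcing terms with a factor $\eta$. Since $N\eta=1$, Assumption 2 holds with an absolute constant. The changes between consecutive samples are at most $M'/k_0$ for an absolute constant $M'\ge1$.

Choose $k_0=\lceil M'/\sigma\rceil$, so that Assumption 3 holds and $1/k_0\ge\sigma/(M'+1)$. Choose $\nu_2$ so large that $N\ge40k_0$ and $\eta\le\eta_0$.

Next we bound the perturbation (9). Because $\rho$ is increasing, induction in (B.2) shows that $P_i^k$ is nonnegative, nonincreasing in $i$ and nondecreasing in $k$. Moreover,
$$P_i^k\le P_{i+1}^{k-1}+\eta q_k\le P_i^{k-1}+\eta q_k .$$
Thus $g_i^k:=-F_i^k$ lies in $[0,q_k]$, and $P_i^k\le40k\eta$.

For $i+k\le N+1$, the value $P_i^k$ is independent of $i$; call it $\bar P^k$. Put $k_1=\lfloor N/20\rfloor$ and $N_1=N-k_1$. For $k_0\le k\le k_1$ and $i\le N_1$, let $s=\bar P^{k-1}+40\eta\le2$. Since $\rho(s)\ge s-\eta s^2$,

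$$
g_i^k=\frac{\rho(s)-\bar P^{k-1}}{\eta}\ge40-s^2\ge36.\tag{B.4}
$$

The iterates are zero up to and including $\mathcal V^{k_0}$. From sample $k_0$ on, the solution is fixed, and (B.3) gives $x_i^*\ge\exp(-40)/k_0$. Let $\xi^k=(x_i^k-x_i^*)_{i=1}^N$. Eliminating $u$ and $\lambda$ from the modified Newton equations gives

$$
A_k\xi^{k+1}=-\operatorname{diag}(g^k)\,\xi^k,\qquad A_k=D+\operatorname{diag}(40-g^k).
$$

Here $D=N^2\operatorname{tridiag}(-1,2,-1)$, except that its last diagonal entry is $N^2$. The matrix $A_k$ is positive definite with nonpositive off-diagonal entries, so $A_k^{-1}\ge0$. This and the vector inequalities below are entrywise.

Let $\psi_i=\sin(\pi i/(N_1+1))$ for $i\le N_1$, and $\psi_i=0$ otherwise. For $i\le N_1$,

$$
(D\psi)_i\le\frac{\pi^2N^2}{(N_1+1)^2}\,\psi_i\le11\psi_i,
$$

and $(D\psi)_i\le0$ for $i>N_1$. By (B.4), $A_k\psi\le15\psi$ for $k_0\le k\le k_1$.

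Put $\omega^k=(-1)^{k-k_0+1}\xi^k$, so that $\omega^{k_0}=x^*\ge\exp(-40)\psi/k_0$. If $\omega^k\ge a\psi$ with $a>0$, then

$$
A_k\omega^{k+1}=\operatorname{diag}(g^k)\,\omega^k\ge36a\psi\ge A_k(2a\psi),
$$

and hence $\omega^{k+1}\ge2a\psi$. Since $\max_i\psi_i\ge1/2$, the tracking error at sample $k_1$ is at least $\exp(-40)2^{k_1-k_0}/k_0$. As $k_1-k_0\ge N/40-1$, this is at least $c_0\sigma2^{N/40}$. □

## Appendix C. Proof of Lemma 3

Apply Lemma 1 with $(\mathcal E\zeta)_i=(\hat S_i-S_i)\zeta_{i-1}/\eta$. The problem (10), (5) on the full horizon is then stable with constant $2M$, and its solution satisfies $\|\zeta\|=\mathcal O(e)$. By Lemma 1(ii), it suffices to prove

$$
\|\Delta z-\zeta\|=\mathcal O\big(\exp(-\alpha m\tau)\|\zeta\|\big).\tag{C.1}
$$

Fix a window $[i_0,i_1]$. The restriction of $\zeta$ is feasible for (13), and the objective is strictly convex in $\hat\zeta_{i_0}$. Thus the minimizer $\hat\zeta$ exists and is unique, and its end values have norm at most $\sqrt2\|\zeta\|$.

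The difference $y=\hat\zeta-\zeta$ satisfies $y_i=\hat S_iy_{i-1}$ on the window, and $\|y_{i_0}\|,\|y_{i_1}\|\le3\|\zeta\|$. Call the left end *free* if $i_0>0$, and the right end *free* if $i_1<N$. At an end that is not free, $y$ satisfies the homogeneous boundary condition. If neither end is free, then $y=0$, so we assume that at least one is.

Let $D_i$ be the distance in stages from $i$ to the nearest free end. Put $\nu=\lceil4M/\eta\rceil$, so that $4M\le\nu\eta\le5M$. For $j\ge0$, let $\bar y_j$ be the maximum of $\|y_i\|$ over the window indices with $D_i\ge j\nu$, or zero if there are none. Define the cutoff

$$
\chi_i=\min\{1,\max\{0,D_i/\nu-j\}\}
$$

on the window. It vanishes at the free ends, so $\chi y$ can be extended by zero to the whole horizon. The extension satisfies the homogeneous boundary conditions and

$$
(\chi y)_i-\hat S_i(\chi y)_{i-1}=(\chi_i-\chi_{i-1})\,y_i\qquad(i_0<i\le i_1),
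$$

with zero right-hand side at all other stages.

If $\chi_i\ne\chi_{i-1}$, then $D_i\ge j\nu$. The right-hand side therefore has norm at most $\bar y_j/\nu\le\eta\bar y_j/(4M)$. Stability gives $\|\chi y\|\le\bar y_j/2$. Since $\chi_i=1$ when $D_i\ge(j+1)\nu$,

$$
\bar y_{j+1}\le\bar y_j/2 .
$$

In particular, if $\bar y_0>0$, this maximum is attained within $\nu$ stages of a free end. Propagating from that end with (14) yields $\bar y_0\le3\exp(20\Gamma M)\|\zeta\|$.

Every index retained in Step 4 is separated from each free end by at least $m$ full blocks. At such an index,

$$
\|y_i\|\le2^{-\lfloor mb/\nu\rfloor}\bar y_0\le6\exp(20\Gamma M)\,2^{-m\tau/(5M)}\|\zeta\| .
$$

This is (C.1) with $\alpha=\ln2/(5M)$. □
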